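\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Initialization:}}
\renewcommand{\algorithmicensure}{\textbf{In round $t\geq 1$ do:}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\midp}{mid}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}

\title{Tight Bounds for Approximate Consensus\\ in Partially Rooted Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well deterministic algorithms can solve approximate consensus when only some of the communication graphs are rooted. There are $n\geq 3$ processes with initial values in $[0,1]$. They must decide within $T$ rounds, of which at least $R$ are rooted. They know $n$, $R$, and $T$, but not which rounds are rooted. If they knew these rounds, the amortized midpoint algorithm of Charron-Bost, F\"ugger, and Nowak would reach precision $2^{-\lfloor R/(n-1)\rfloor}$. We show that without this knowledge the best precision is exactly $1/\lceil R/(n-2)\rceil$ as soon as $T\geq R+R^2/(2n-4)$. We then determine the logarithm of the best precision up to an absolute constant factor for all $n\geq3$, $R$, and $T$. In particular, if a fraction $\alpha$ of the rounds is rooted and $\eps\leq\min\{\alpha,1/2\}$, the optimal decision time for $\eps$-agreement is $\Theta\big(n\log(1/\eps)/(\alpha^2\log(2/\alpha))\big)$. Finally, we find the exact leading constant when $1/\alpha$ and $\log(1/\eps)/\log(1/\alpha)$ tend to infinity. It is attained by an anonymous algorithm that combines two amortized midpoint algorithms with different time scales.
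\end{abstract}

\section{Introduction}

In the \emph{approximate consensus} problem, each of $n$ processes starts with a value in $[0,1]$. The processes must decide on values that differ by at most~$\eps$ and do not leave the range of the initial values. We consider the problem in dynamic networks, where every round has its own directed communication graph.

Charron-Bost, F\"ugger, and Nowak showed that the relevant property of these graphs is to be \emph{rooted}, i.e., to have a node with a path to all the others~\cite{CBFN15}. When every round is rooted, their \emph{amortized midpoint algorithm} halves the range of values every $n-1$ rounds~\cite{CBFN}. They also proved that it survives a partial failure of this hypothesis. If a fraction $1/L$ of each block of $n-1$ rounds is rooted, it reaches $\eps$-agreement in $O(nL2^{L}\log\frac1\eps)$ rounds, without being told~$L$ \cite[Theorem~11]{CBFN}. If $L$ is known, longer value-gathering phases give $O(nL\log\frac1\eps)$ rounds.

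We ask how far this resiliency can be extended by \emph{any} algorithm. Outages need not be evenly spread, so we only assume that at least $R$ of the first $T$ rounds are rooted. One may hope that non-rooted rounds merely waste time, so that $R=O(n\log\frac1\eps)$ always suffices. This is true if processes are told which rounds are rooted. It is also true for $n=2$, where Algorithm~1 of~\cite{CBFN} has precision~$3^{-R}$ for every~$T$. We show that it is false for every $n\geq3$, by an exponential margin.

Our contributions are the following. They concern deterministic algorithms for $n\geq3$ processes that know $n$, $R$, and~$T$. We write $\eps^*$ for the best achievable precision, and logarithms are binary.
\begin{enumerate}
\item If $T\geq R+R^2/(2n-4)$, then
$$\eps^*=\frac{1}{\lceil R/(n-2)\rceil}\,.$$
To tolerate arbitrarily many non-rooted rounds, $\eps$-agreement with $\eps<1$ thus requires exactly $(n-2)(\lceil 1/\eps\rceil-1)+1$ rooted rounds. The optimal algorithm uses identifiers and full information. We also give an anonymous algorithm, with messages of polynomial size, that needs $(n-1)(\lceil1/\eps\rceil-1)$ rooted rounds.

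\item For all $T\geq R\geq n-1$ we have, with absolute constants,
$$\log\frac1{\eps^*}=\Theta\left(\frac{R^2}{nT}\log\frac{2T}{R}+\log\left\lceil\frac{R}{n-2}\right\rceil\right).$$
For $R\leq n-2$ we have $\eps^*=1$.

\item Suppose that a fraction $\alpha$ of the rounds before the deadline is rooted. When $1/\alpha$ and $\log(1/\eps)/\log(1/\alpha)$ tend to infinity, the optimal decision time is
$$\big(4+o(1)\big)\,\frac{(n-2)\log(1/\eps)}{\alpha^2\log(1/\alpha)}\,,$$
uniformly in~$n$. The slowdown is therefore almost quadratic in~$1/\alpha$. The bound is attained by the \emph{two-scale midpoint algorithm}, which is anonymous and sends four values per message.
\end{enumerate}

The lower bounds allow identifiers, unbounded memory, and arbitrary update rules. Our algorithms take $R$ as a parameter, and we show that no single algorithm is optimal for all~$R$ when $T$ is large. We do not determine the leading constant for a fixed value of~$\alpha$.

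The closest lower bound is due to F\"ugger, Nowak, and Schwarz~\cite{FNS}. For $n\geq4$, they proved that every algorithm needs $(n-2)\lceil\log\frac1\eps\rceil$ rounds when all rounds are rooted. From them we take the use of deaf processes and of a path that hides a change of root for $n-2$ rounds. That longer and longer interruptions can prevent \emph{averaging} algorithms from converging is classical~\cite{Mor05,BHOT05}, and our slow executions resemble those examples. Charron-Bost and Moran~\cite{CBM} proved a similar limitation of MinMax algorithms for stabilizing consensus. These results concern particular classes of algorithms and give no optimal rates. For networks that are connected over every window of $\tau$ rounds, Di Luna and Viglietta~\cite{DLV} observed that optimal running times scale linearly in~$\tau$. To our knowledge, no bound for general algorithms was known that shows a further loss when the rooted rounds are placed arbitrarily.

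Two of our tools have familiar precedents. Measuring precision by distances between views is standard, see, e.g.,~\cite{HS06}. Counting levels of information to obtain an inverse-linear error recalls the randomized coordinated attack protocol of Varghese and Lynch~\cite{VL96}, although our levels are defined differently.

Section~\ref{sec:model} sets up the model and recalls the facts we need about the midpoint rule. Section~\ref{sec:lower} contains the lower bounds. The two-scale midpoint algorithm is analyzed in Section~\ref{sec:twoscale}, and Section~\ref{sec:sparse} gives algorithms whose precision does not depend on~$T$. Section~\ref{sec:optimal} combines these results.

\section{Approximate consensus and partially rooted patterns}\label{sec:model}

We use the round-based model of~\cite{CBFN}. The set of processes is $[n]=\{1,\dots,n\}$. Throughout the paper,
$$n\geq 3\qquad\text{and}\qquad m=n-2\,.$$
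A \emph{communication graph} is a directed graph on $[n]$ with all self-loops, and a \emph{communication pattern} is a sequence $(G(t))_{t\geq1}$ of such graphs. In round~$t$, process~$p$ receives the states of its incoming neighbors in $G(t)$, which form the set $\In_p(t)$. It then computes its new state deterministically. It is not told who received its own message. Time~$t$ means the end of round~$t$.

A \emph{root} of a graph is a node with a path to every node, and round~$t$ is \emph{rooted} if $G(t)$ has a root. A process is \emph{deaf} in a graph if it is its own only incoming neighbor. In the \emph{silent} graph, all processes are deaf. For $s\leq t$, we define the set of processes whose state at time~$s$ has reached $p$ by time~$t$:
$$\In_p(s,s)=\{p\}\,,\qquad \In_p(s,t)=\bigcup_{q\in\In_p(t)}\In_q(s,t-1)\quad\text{for } t>s\,.$$
This set grows when $t$ increases or $s$ decreases. The block of rounds $s+1,\dots,t$ is \emph{nonsplit} if the sets $\In_p(s,t)$ pairwise intersect.

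\subsection{Precision and decision time}

Let $1\leq R\leq T$ be integers. An \emph{$(R,T)$-pattern} is a communication pattern in which at least $R$ of the first $T$ rounds are rooted. An algorithm \emph{has precision $\eps$ for $(R,T)$} if the following holds for all $(R,T)$-patterns and all initial values in $[0,1]$:
\begin{description}
\item[\normalfont\em Termination.] Every process decides by time~$T$.
\item[\normalfont\em Validity.] Every decision lies between the smallest and the largest initial value.
\item[\normalfont\em $\eps$-Agreement.] Any two decisions differ by at most~$\eps$.
\end{description}
We denote by $\eps^*(R,T)$ the infimum of these $\eps$ over all algorithms. An algorithm may depend on $n$, $R$, and $T$, and may use identifiers. For $0<\alpha\leq1$, the \emph{optimal decision time} $D(\alpha,\eps)$ is the least $T\geq1$ such that some algorithm has precision~$\eps$ for $(\lceil\alpha T\rceil,T)$.

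When designing algorithms, it is enough to treat binary initial values.

\begin{prop}\label{prop:binary}
If an algorithm has precision $\eps$ for $(R,T)$ on initial values in $\{0,1\}$, then some algorithm does so on initial values in $[0,1]$. The transformation preserves anonymity. A state of the new algorithm consists of at most $n+1$ states of the old one and at most $n$ initial values.
\end{prop}

\begin{proof}
For each $\theta\in[0,1[$, run a copy of the algorithm in which $p$ starts with~$1$ if its initial value exceeds~$\theta$, and with~$0$ otherwise. The state of~$p$ is a step function of~$\theta$ that can only jump at initial values. If $d_p(\theta)\in[0,1]$ is its decision in copy~$\theta$, then $p$ decides $\int_0^1 d_p(\theta)\,d\theta$. Integration preserves $\eps$-agreement. Validity holds because $d_p(\theta)=1$ below the smallest initial value and $d_p(\theta)=0$ from the largest one on.
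\end{proof}

\subsection{Rooted graphs and the midpoint rule}

A non-empty set of nodes with no incoming edge from outside contains every root. This gives the following lemma.

\begin{lem}\label{lem:growth}
In a rooted graph, at least one of any two disjoint non-empty sets of nodes has an incoming edge from outside itself.
\end{lem}

In a \emph{midpoint step} over the rounds $s+1,\dots,t$, processes relay the smallest and the largest value they have seen since time~$s$. At time~$t$, each process adopts the midpoint of these two values. We call the difference between the largest and the smallest value in the network the \emph{diameter}. We recall the short proof of the next result, since non-rooted rounds are now allowed.

\begin{prop}[\cite{CBFN15,CBFN}]\label{prop:mid}
A block with more than $m$ rooted rounds is nonsplit. A midpoint step keeps all values in the previous range, and over a nonsplit block it at least halves the diameter.
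\end{prop}

\begin{proof}
Suppose that $\In_p(s,t)$ and $\In_q(s,t)$ are disjoint. Then so are $\In_p(s',t)$ and $\In_q(s',t)$ for $s\leq s'\leq t$. The sum of their sizes is $2$ for $s'=t$. As $s'$ decreases, this sum never decreases, and by Lemma~\ref{lem:growth} it increases at each rooted round. It is at most~$n$, so the block has at most $n-2$ rooted rounds.

The claim on the range is clear. In a nonsplit block, the intervals $[a,b]$ and $[a',b']$ gathered by two processes intersect, so $a\leq b'$. Hence $(a+b)/2-(a'+b')/2\leq(b-a')/2$, which is at most half the previous diameter.
\end{proof}

\section{Deaf processes, relays, and lower bounds}\label{sec:lower}

In this section we fix an algorithm that has precision $\eps$ for $(R,T)$, and we set
$$r=\lceil R/m\rceil-1\,.$$
Process~$1$ starts with the value~$0$ and all others start with~$1$. For a finite sequence $P$ of communication graphs, of any length, consider the pattern formed by $P$ followed by silent graphs. Let $v(p,P)$ be the value that $p$ has decided by time~$T$ with this pattern, or $0$ if it has not decided. If $P'$ extends $P$ by graphs in which $p$ is deaf, then $v(p,P')=v(p,P)$.

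\begin{lem}\label{lem:start}
Let $P_0$ consist of $m$ copies of the path $1\to2\to\dots\to n$. Then $v(1,P_0)=0$ and $v(n,P_0)=1$.
\end{lem}

\begin{proof}
Process~$1$ goes through the same states as when all initial values are~$0$ and the path is repeated forever. Process~$n$ is at distance $m+1$ from process~$1$. It therefore goes through the same states as when all initial values are~$1$ and $P_0$ is followed forever by the star with root~$n$. In both of these executions every round is rooted, so termination and validity apply.
\end{proof}

The next lemma is the basic move of the adversary. A process at the end of a path cannot tell a long rooted period from a long outage followed by $m$ rooted rounds.

\begin{lem}\label{lem:relay}
Let $P$ be a finite sequence of communication graphs, $a\neq b$ two processes, and $J\geq0$ an integer. There exist a process $c\notin\{a,b\}$, an extension $P^{\mathrm{slow}}$ of $P$ by $J$ non-rooted and $m$ rooted graphs, and an extension $P^{\mathrm{fast}}$ of $P$ by $J+m$ rooted graphs, such that
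$$v(a,P^{\mathrm{slow}})=v(a,P)\,,\qquad v(c,P^{\mathrm{slow}})=v(c,P^{\mathrm{fast}})\,,\qquad v(b,P^{\mathrm{fast}})=v(b,P)\,.$$
\end{lem}

\begin{proof}
List the processes other than $a$ as $p_1,\dots,p_{m+1}$ with $p_1=b$, and let $c=p_{m+1}$. Consider the following three graphs, where self-loops are omitted:
$$\begin{array}{lccl}
H: & a & & p_1\to p_2\to\dots\to p_{m+1}\,,\\
H_a: & a & \to & p_1\to p_2\to\dots\to p_{m+1}\,,\\
H_b: & a & \leftarrow & p_1\to p_2\to\dots\to p_{m+1}\,.
\end{array}$$
The graph $H$ is not rooted, while $H_a$ and $H_b$ have the roots $a$ and~$b$, respectively. Let $P^{\mathrm{slow}}$ be $P$ followed by $J$ copies of $H$ and then $m$ copies of~$H_a$. Let $P^{\mathrm{fast}}$ be $P$ followed by $J+m$ copies of~$H_b$.

The first and the third equality hold because $a$ is deaf in $H$ and $H_a$, and $b$ is deaf in~$H_b$. During the first $J$ additional rounds, each $p_i$ has the same states in both executions. By induction on $i\leq m$, the processes $p_{i+1},\dots,p_{m+1}$ still have the same states in both executions $i$ rounds later. Hence $c$ has the same state in both at all times, which gives the second equality.
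\end{proof}

The slow extension uses up non-rooted rounds and provides few rooted ones. The fast extension brings the adversary closer to its quota of $R$ rooted rounds, after which it may silence the network. We choose $J$ so that $h$ fast extensions always fill the quota. For an integer $h\geq1$, let
$$b_h=2h-2\sqrt h+1=h+(\sqrt h-1)^2\,.$$
Thus $b_1=1$, $b_h\geq h$, and $b_h/h\to2$ as $h\to\infty$.

\begin{thm}\label{thm:lower}
If an algorithm has precision $\eps$ for $(R,T)$, then $\eps\geq2^{-r}$. Moreover, for every integer $h\geq1$,
$$T-R\geq\frac{m\,r(r-1)}{2b_h}\qquad\text{implies}\qquad \eps\geq\binom{r+h}{h}^{-1}.$$
\end{thm}

\begin{proof}
For an integer $s\geq0$ and a real $F\geq0$, say that $P$ has \emph{type} $(s,F)$ if it contains at least $R-sm$ rooted graphs and at most $T-R-F$ non-rooted graphs. Let $\Delta(s,F)$ be the supremum of $|v(a,P)-v(b,P)|$ over all processes $a,b$ and all $P$ of this type, or $0$ if there is no such~$P$. The sequence $P_0$ has type $(r,T-R)$, so Lemma~\ref{lem:start} gives
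\begin{equation}\label{eq:start}
\Delta(r,T-R)\geq1\,.
\end{equation}
In a sequence of type $(0,F)$, the $R$-th rooted graph occurs by round~$T$. Followed by silent graphs, the sequence is an $(R,T)$-pattern, and so
\begin{equation}\label{eq:base}
\Delta(0,F)\leq\eps\,.
\end{equation}
Let $j$ be an integer with $0\leq j\leq s-1$ and $jm\leq F$. Apply Lemma~\ref{lem:relay} with $J=jm$ to a sequence of type $(s,F)$. The slow extension has type $(s-1,F-jm)$ and the fast one has type $(s-1-j,F)$. By the triangle inequality,
\begin{equation}\label{eq:rec}
\Delta(s,F)\leq\Delta(s-1,F-jm)+\Delta(s-1-j,F)\,.
\end{equation}
Taking $j=0$ throughout gives $1\leq2^r\eps$, which is the first claim.

By~\eqref{eq:start}, the second claim follows once we show that, for all $h\geq1$,
\begin{equation}\label{eq:claim}
F\geq\frac{m\,s(s-1)}{2b_h}\qquad\text{implies}\qquad\Delta(s,F)\leq\binom{s+h}{h}\eps\,.
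\end{equation}
We use induction on~$s$, the case $s=0$ being~\eqref{eq:base}. For $s\geq1$, let $j=\lfloor(s-1)/b_h\rfloor$ and $s'=s-1-j\geq0$. Then
$$F-jm\geq\frac{m(s-1)(s-2)}{2b_h}\geq0\,.$$
So \eqref{eq:rec} applies, and its first term is at most $\binom{s+h-1}{h}\eps$ by induction. By Pascal's rule, it remains to show that $\Delta(s',F)\leq\binom{s+h-1}{h-1}\eps$.

If $s'=0$, this follows from~\eqref{eq:base}. This covers the case $h=1$, so we may assume $s'\geq1$ and $h\geq2$. From $b_h(j+1)>s-1$ and $j+1\geq1$ we get $(b_h+1)(j+1)\geq s$. Therefore
$$s'\leq s\,\frac{b_h}{b_h+1}\qquad\text{and}\qquad 0\leq s'-1\leq(s-1)\,\frac{b_h-1}{b_h}\,.$$
Furthermore $2(\sqrt h-\sqrt{h-1})\geq1/\sqrt h$ and $b_h+1\geq2\sqrt h$, so that
$$b_{h-1}\geq b_h-2+\frac1{\sqrt h}\geq b_h-2+\frac{2}{b_h+1}=b_h\,\frac{b_h-1}{b_h+1}\,.$$
Together these inequalities give $s'(s'-1)/b_{h-1}\leq s(s-1)/b_h$. The induction hypothesis thus applies to $s'$ and $h-1$, and yields
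$$\Delta(s',F)\leq\binom{s'+h-1}{h-1}\eps\leq\binom{s+h-1}{h-1}\eps\,.$$
This proves~\eqref{eq:claim}.
\end{proof}

The first claim of the theorem is essentially the bound of~\cite{FNS}. The second one shows that the exponential $2^r$ falls to a polynomial of degree~$h$ once about $mr^2/(2b_h)$ rounds may be non-rooted.

The same move shows that algorithms have to be tuned to~$R$.

\begin{prop}\label{prop:tuning}
Let $m\leq R'\leq T$ and $T\geq m+rR'$. If one algorithm has precision $\eps$ for $(R,T)$ and precision $\eps'$ for $(R',T)$, then $\eps+r\eps'\geq1$.
\end{prop}

\begin{proof}
Start from $P_0$ and $c_0=n$. For $0\leq i<r$, apply Lemma~\ref{lem:relay} to $P_i$ with $a=1$, $b=c_i$, and $J=R'-m$. Let $P_{i+1}$ be the slow extension and $c_{i+1}$ the process~$c$. The fast extension has length at most $T$ and at least $R'$ rooted graphs, so $|v(c_{i+1},P_{i+1})-v(c_i,P_i)|\leq\eps'$. Hence $v(c_r,P_r)\geq1-r\eps'$, while $v(1,P_r)=0$. Since $P_r$ has length at most $T$ and $(r+1)m\geq R$ rooted graphs, these two values differ by at most~$\eps$.
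\end{proof}

In particular, suppose that algorithms that are told $n$ and $T$, but not~$R$, guarantee a precision $\varphi(R)$ independent of~$T$. Then $\varphi$ cannot tend to~$0$, since letting $R'\to\infty$ would give $\varphi(R)\geq1$ for every~$R$.

\section{Amortization with two time scales}\label{sec:twoscale}

From now on we write
$$L=\frac TR\qquad\text{and}\qquad\kappa=\frac{R^2}{mT}=\frac{R}{mL}\,.$$
The algorithms of this section work in blocks of rounds. If time~$T$ falls inside a block, each process finishes the block locally, as if the remaining rounds were silent, and then decides. It thus decides at time~$T$, and we may analyze complete blocks only.

\subsection{One time scale}

First consider repeated midpoint steps over blocks of $B$ rounds. Call a block \emph{good} if it has more than $m$ rooted rounds. If $g$ blocks are good, then $R\leq m\lceil T/B\rceil+gB$. With $B=\lceil2mL\rceil\leq3mL$, we have $m\lceil T/B\rceil\leq R/2+m$. If $R\geq4m$, this gives $g\geq R/(4B)\geq\kappa/12$. Proposition~\ref{prop:mid} then yields the following bound.

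\begin{prop}\label{prop:onescale}
If $R\geq4m$, the amortized midpoint algorithm with blocks of $\lceil2mL\rceil$ rounds has precision $2^{-\kappa/12}$ for $(R,T)$.
\end{prop}

This misses the lower bound by a factor of order $\log L$ in the exponent. Blocks have to be long in case the rooted rounds are evenly spread. But if the rooted rounds are bunched together, a long block that is entirely rooted still earns only one halving.

\subsection{The two-scale midpoint algorithm}

We recover the missing factor by using two block lengths at once. Time is divided into \emph{windows} of $W=KB$ rounds. In each window, processes perform $K$ successive midpoint steps of $B$ rounds each. In parallel, and from the same starting values, they perform one midpoint step of $W$ rounds. They then adopt a weighted average of the two results, with the small weight $\gamma=2^{1-K}$ on the second one (Algorithm~\ref{algo:twoscale}). Each process decides on $x_p$ after finishing the window that contains round~$T$, locally if necessary.

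\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\REQUIRE{}
\STATE $x_p\in[0,1]$; $I_p\gets\{x_p\}$; $I'_p\gets\{x_p\}$
\ENSURE{}
\STATE send $(I_p,I'_p)$ and receive $(I_q,I'_q)$ from each $q\in\In_p(t)$
\STATE $I_p\gets$ the smallest interval containing all received $I_q$
\STATE $I'_p\gets$ the smallest interval containing all received $I'_q$
\IF{$B$ divides $t$}
\STATE $I_p\gets\{\midp(I_p)\}$
\ENDIF
\IF{$KB$ divides $t$}
\STATE $x_p\gets(1-\gamma)\midp(I_p)+\gamma\midp(I'_p)$
\STATE $I_p\gets\{x_p\}$; $I'_p\gets\{x_p\}$
\ENDIF
\end{algorithmic}
\caption{Two-scale midpoint algorithm, where $\midp(I)$ is the midpoint of the interval $I$}
\label{algo:twoscale}
\end{algorithm}

The purpose of the weight $\gamma$ is to guarantee a fixed gain for each rooted round of a window beyond the first~$m$, wherever these rounds are.

\begin{lem}\label{lem:window}
Let $K\geq2$ and $B\geq mK2^K$. A window with $\rho$ rooted rounds keeps the values $x_p$ in their previous range, and multiplies their diameter by at most $2^{-(K-1)(\rho-m)/W}$.
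\end{lem}

\begin{proof}
Both results lie in the previous range, and so does their weighted average. This also settles the case $\rho\leq m$.

Let $\rho>m$, and let $g\in\{0,\dots,K\}$ be the number of good blocks of $B$ rounds in the window. By Proposition~\ref{prop:mid}, the diameter is multiplied by at most
$$\psi(g)=(1-\gamma)2^{-g}+\gamma/2\,.$$
On the other hand $\rho\leq u(g)$, where $u(g)=mK+g(B-m)$. It is thus enough to prove that
\begin{equation}\label{eq:convex}
\log\psi(g)\leq-(K-1)\,u(g)/W\qquad\text{for all real } g\in[0,K]\,.
\end{equation}
The left-hand side is convex in~$g$, as the logarithm of a sum of exponentials of affine functions. The right-hand side is affine, so we only check the endpoints. For $g=K$, we have $u(K)=W$ and $\psi(K)\leq2^{-K}+2^{-K}=2^{-(K-1)}$. For $g=0$, we have
$$\log\psi(0)=\log(1-2^{-K})\leq-2^{-K}\leq-(K-1)\,m/B=-(K-1)\,u(0)/W\,.$$
This proves~\eqref{eq:convex}.
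\end{proof}

\begin{thm}\label{thm:twoscale}
Let $L\geq8$ and $R\geq2m$. Let $K$ be the largest integer with $K^22^K\leq2L$, and let $B=\lceil2mL/K\rceil$. Then the two-scale midpoint algorithm has precision $2^{-E}$ for $(R,T)$, where
$$E=\frac{\kappa}{4}\,(K-1)\,\frac{1-2m/R}{1+2^{-K}}\,.$$
\end{thm}

\begin{proof}
We have $K\geq2$ and $2mL/K\geq mK2^K\geq2^K$. Hence Lemma~\ref{lem:window} applies, and
$$2mL\leq W\leq2mL\,(1+2^{-K})\,.$$
There are $\lceil T/W\rceil\leq R/(2m)+1$ windows, with at least $R$ rooted rounds in total. The sum of $\rho-m$ over all windows is therefore at least $R/2-m\geq0$. The final diameter is at most $2^{-(K-1)(R/2-m)/W}\leq2^{-E}$.
\end{proof}

\section{Resiliency against arbitrarily many non-rooted rounds}\label{sec:sparse}

For fixed $R$, the guarantees of Section~\ref{sec:twoscale} become trivial as $T$ grows, because the rooted rounds can be put into different windows. We now give two algorithms that have no schedule of blocks, and whose precision does not depend on~$T$. By Proposition~\ref{prop:binary}, we may assume that initial values are in $\{0,1\}$.

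\subsection{An optimal algorithm with process identifiers}

The \emph{view} of $p$ at time~$0$ consists of its identifier and its initial value. Its view at time $t\geq1$ consists of its identifier and the views at time $t-1$ of the processes in $\In_p(t)$. A view is \emph{$0$-pure} if it contains no initial value~$1$, and \emph{$1$-pure} if it contains no initial value~$0$. No view is both. Call an execution with binary initial values \emph{admissible} if its pattern is an $(R,T)$-pattern.

Let $\Gamma$ be the finite graph whose nodes are the views at time~$T$ in admissible executions. Two views are adjacent if they occur in a common admissible execution.

\begin{lem}\label{lem:distance}
Every path in $\Gamma$ from a $0$-pure view to a $1$-pure view has length at least $R/m$.
\end{lem}

\begin{proof}
A \emph{chain at time $t$} is a sequence $A_0,X_1,A_1,\dots,X_k,A_k$ such that:
\begin{itemize}
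\item each $A_i$ is a non-empty set of views at time~$t$;
\item each $X_i$ is an admissible execution in which all the views of $A_{i-1}\cup A_i$ occur;
\item the views in $A_0$ are $0$-pure, and those in $A_k$ are $1$-pure.
\end{itemize}
The last condition forces $k\geq1$. A path of length~$\ell$ as in the statement gives a chain at time~$T$ with $k=\ell$ and with singletons~$A_i$.

We use two operations, each of which turns a chain into a chain. To \emph{step back}, replace each $A_i$ by the set $A_i^-$ of the views at time $t-1$ that the views in $A_i$ received in round~$t$. The views in $A_i$ belong to different processes, so $|A_i^-|\geq|A_i|$ by the self-loops. To \emph{merge}, choose $i$ with $A_{i-1}\cap A_i\neq\emptyset$ and replace the three terms $A_{i-1},X_i,A_i$ by the single set $A_{i-1}\cap A_i$. A chain is \emph{reduced} if no merge is possible. An execution has only $n$ views at each time, so a reduced chain satisfies
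\begin{equation}\label{eq:reduced}
0\leq|A_{i-1}|+|A_i|-2\leq m\qquad\text{for } 1\leq i\leq k\,.
\end{equation}

Starting at time~$T$, we merge until the chain is reduced, step back, merge until it is reduced again, and so on down to time~$0$. Let $\rho(X,t)$ be the number of rooted rounds of $X$ among the rounds $t+1,\dots,T$. We claim that if the reduced chain at time~$t$ was obtained with $s$ merges in total, then each of its executions satisfies
\begin{equation}\label{eq:invariant}
\rho(X_i,t)\leq ms+|A_{i-1}|+|A_i|-2\,.
\end{equation}
This is clear for $t=T$. Assume it at time $t\geq1$, and suppose that stepping back is followed by $d$ merges. Let $X$ be a term of the chain that survives these merges. Let $A,C$ be the sets next to it at time~$t$, and $\tilde A,\tilde C$ the corresponding sets in the reduced chain at time $t-1$. We distinguish three cases.
\begin{enumerate}
\item $d=0$. Then $\tilde A=A^-$ and $\tilde C=C^-$. The sum of the two sizes does not decrease. If round~$t$ of $X$ is rooted, the sum increases, by Lemma~\ref{lem:growth} applied to the disjoint sets of processes that hold the views in $A$ and in~$C$. So \eqref{eq:invariant} is preserved.

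\item $d\geq2$. By \eqref{eq:reduced} and $m\geq1$, we have $\rho(X,t-1)\leq ms+m+1\leq m(s+d)$, and \eqref{eq:invariant} is preserved.

\item $d=1$. Again $\rho(X,t-1)\leq m(s+1)+1$. Hence \eqref{eq:invariant} can fail only if round~$t$ of $X$ is rooted, $|A|+|C|=n$, and $|\tilde A|=|\tilde C|=1$. We show that this is impossible.

Since $n\geq3$, we may assume by symmetry that $|C|\geq2$. Then $\tilde C\neq C^-$, so the only merge involves~$C^-$. As $X$ survives, we have $\tilde C=C^-\cap Z^-$ and $\tilde A=A^-$, where $A,X,C,X',Z$ are consecutive terms of the chain at time~$t$, read in one direction or the other.

From $|A^-|=1$ it follows that $A$ consists of the view of a single process~$a$, which is deaf in round~$t$ of~$X$. Write $A^-=\{w\}$, so that $w$ is the view of $a$ at time $t-1$ in~$X$. The set $C$ consists of the views of all the other processes. Round~$t$ of $X$ is rooted and $a$ is deaf, so $a$ is the root, and some other process hears from it. Thus $w\in C^-$. All the views in $C^-$ occur in $X'$, so $w$ is also the view of $a$ at time $t-1$ in~$X'$. Finally, $Z$ is non-empty, disjoint from~$C$, and occurs in~$X'$. It therefore consists of the view of $a$ at time~$t$ in~$X'$, and $w\in Z^-$ by the self-loop. Hence $w\in\tilde A\cap\tilde C$, although the chain at time $t-1$ is reduced.
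\end{enumerate}
This proves the claim. The reduced chain at time~$0$ contains $\ell-s\geq1$ executions. For any one of them, \eqref{eq:reduced} and \eqref{eq:invariant} give $R\leq\rho(X_i,0)\leq m(s+1)\leq m\ell$.
\end{proof}

\begin{thm}\label{thm:ids}
For all $T\geq R\geq1$, there is an algorithm with process identifiers that has precision $1/\lceil R/m\rceil$ for $(R,T)$.
\end{thm}

\begin{proof}
Let $N=\lceil R/m\rceil$. Processes exchange their views for $T$ rounds. Each then decides $\min\{1,d/N\}$, where $d$ is the distance in~$\Gamma$, possibly infinite, from its view to the set of $0$-pure views. Two views of one admissible execution are adjacent, so decisions differ by at most $1/N$. All decisions lie in $[0,1]$. A process with a $0$-pure view decides~$0$, and by Lemma~\ref{lem:distance} a process with a $1$-pure view decides~$1$. This gives validity.
\end{proof}

\subsection{An algorithm for anonymous networks}

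The previous algorithm searches a graph of exponential size. At the price of replacing $n-2$ by $n-1$, a simple local rule suffices.

Each process maintains integers $y_p[0],\dots,y_p[k]$, where $y_p[0]$ is its initial value (Algorithm~\ref{algo:levels}). Level $\ell+1$ is obtained from level~$\ell$ by adding a bit $u_p[\ell]$. Informally, this bit tells whether the most recent level-$\ell$ value that $p$ has heard of, among those that differ from its own, was larger or smaller. A timestamp $\tau_p[\ell]$ records how recent that information is. At time~$T$, process~$p$ decides $y_p[k]/(k+1)$.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\REQUIRE{}
\STATE $y_p[0]\in\{0,1\}$
\FOR{$\ell=0,\dots,k-1$}
\STATE $(\tau_p[\ell],u_p[\ell])\gets(0,y_p[0])$; $y_p[\ell+1]\gets y_p[\ell]+u_p[\ell]$
\ENDFOR
\ENSURE{}
\STATE send $(y_p,\tau_p,u_p)$ and receive a copy $(\hat y_q,\hat\tau_q,\hat u_q)$ from each $q\in\In_p(t)$, including $p$
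\FOR{$\ell=0,\dots,k-1$}
\IF{$\hat y_q[\ell]>y_p[\ell]$ for some $q\in\In_p(t)$}
\STATE $(\tau_p[\ell],u_p[\ell])\gets(t,1)$
\ELSIF{$\hat y_q[\ell]<y_p[\ell]$ for some $q\in\In_p(t)$}
\STATE $(\tau_p[\ell],u_p[\ell])\gets(t,0)$
\ELSE
\STATE $(\tau_p[\ell],u_p[\ell])\gets$ the lexicographically largest received pair $(\hat\tau_q[\ell],\hat u_q[\ell])$
\ENDIF
\STATE $y_p[\ell+1]\gets y_p[\ell]+u_p[\ell]$
\ENDFOR
\end{algorithmic}
\caption{Level algorithm with parameter $k$, for binary initial values}
\label{algo:levels}
\end{algorithm}

Say that level $\ell$ is \emph{settled at time $s$} if there is an integer $i$ such that $y_p[\ell]\in\{i,i+1\}$ for all processes~$p$ and at all times $t\geq s$. Processes never need to know when this happens.

\begin{lem}\label{lem:settled}
Let $\ell<k$. If level $\ell$ is settled at time~$s$ and the block of rounds $s+1,\dots,s'$ is nonsplit, then level $\ell+1$ is settled at time~$s'$.
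\end{lem}

\begin{proof}
Write $y_p(t)$, $\tau_p(t)$, and $z_p(t)$ for the values of $y_p[\ell]$, $\tau_p[\ell]$, and $y_p[\ell+1]$ at time~$t$. Suppose that $y_p(t)\in\{i,i+1\}$ for all $p$ and all $t\geq s$. We show by induction on $t\geq s$ that:
\begin{enumerate}[(a)]
\item if $\tau_p(t)>s$, then $z_p(t)=i+1$;
\item if $\tau_p(t)\leq s$, then $y_q(s)=y_p(t)$ for all $q\in\In_p(s,t)$.
\end{enumerate}
Both hold for $t=s$, since $\tau_p(s)\leq s$. Let $t>s$. If $p$ receives a value larger than $y_p(t)$, then $y_p(t)=i$ and $p$ adds the bit~$1$. If it receives a smaller value, then $y_p(t)=i+1$ and it adds the bit~$0$. In both cases $\tau_p(t)=t$ and $z_p(t)=i+1$.

Otherwise $y_q(t-1)=y_p(t)$ for all $q\in\In_p(t)$, and $p$ copies the pair of an incoming neighbor~$q$ with the largest timestamp. If this timestamp exceeds~$s$, then $z_p(t)=z_q(t-1)=i+1$ by~(a). If not, then (b) applies to all incoming neighbors of $p$ at time $t-1$, and gives (b) for~$p$ at time~$t$. This completes the induction.

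From time~$s$ on, we have $z_p(t)\in\{i,i+1,i+2\}$. Suppose that $z_p(t)=i$ and $z_{p'}(t')=i+2$ for some $t,t'\geq s'$. Then $y_p(t)=i$ and $y_{p'}(t')=i+1$, and by~(a) both timestamps are at most~$s$. Since the block is nonsplit, there is a process $q$ in $\In_p(s,t)\cap\In_{p'}(s,t')$. By~(b), $y_q(s)$ equals both $i$ and $i+1$, a contradiction. So one of the values $i$ and $i+2$ does not occur at level $\ell+1$ from time $s'$ on.
\end{proof}

\begin{thm}\label{thm:levels}
Let $k=\lfloor R/(n-1)\rfloor$. For every $T\geq R$, the level algorithm has precision $1/(k+1)$ for $(R,T)$ on binary initial values. It is anonymous, and its messages consist of $3k+1$ integers between $0$ and~$T$.
\end{thm}

\begin{proof}
Level~$0$ is settled at time~$0$. The first $T$ rounds begin with $k$ consecutive blocks that each have $n-1$ rooted rounds, and these blocks are nonsplit by Proposition~\ref{prop:mid}. By Lemma~\ref{lem:settled}, level~$k$ is settled at time~$T$, which gives agreement. We always have $0\leq y_p[\ell]\leq\ell+1$, and $k+1\leq T$. If all initial values equal~$\beta$, an induction shows that $u_p[\ell]=\beta$ and $y_p[\ell]=(\ell+1)\beta$ at all times. This gives validity.
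\end{proof}

\section{Optimal precision and decision time}\label{sec:optimal}

We now compare the bounds of the preceding sections. Recall that $m=n-2\geq1$, $L=T/R$, $\kappa=R^2/(mT)$, and $r=\lceil R/m\rceil-1<R/m$. All implied constants below are absolute, and all $o(1)$ terms are uniform in~$n$.

\subsection{Precision}

\begin{thm}\label{thm:main}
Let $n\geq3$ and $T\geq R\geq1$, and write $\eps^*=\eps^*(R,T)$.
\begin{enumerate}[(i)]
\item If $T-R\geq m\,r(r-1)/2$, then $\eps^*=1/\lceil R/m\rceil$. This applies in particular if $T\geq R+R^2/(2m)$, or if $R\leq m$.
\item If $R>m$, then $\log(1/\eps^*)=\Theta\big(\kappa\log(2L)+\log\lceil R/m\rceil\big)$.
\item If $L\to\infty$ and $\kappa\to\infty$, then $\log(1/\eps^*)=\big(\frac14+o(1)\big)\,\kappa\log L$. This rate is attained by the two-scale midpoint algorithm.
\end{enumerate}
\end{thm}

\begin{proof}
Part~(i) follows from Theorem~\ref{thm:ids} and from Theorem~\ref{thm:lower} with $h=1$.

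For the other parts, we use $\binom{r+h}{h}\leq(e(1+r/h))^h$, $r\leq\kappa L$, and $mr(r-1)\leq\kappa T$. With these estimates, Theorem~\ref{thm:lower} shows that
\begin{equation}\label{eq:usable}
2b_h\,(1-1/L)\geq\kappa\qquad\text{implies}\qquad\log\frac1{\eps^*}\leq h\log\big(e\,(1+\kappa L/h)\big)\,.
\end{equation}

We first bound $\log(1/\eps^*)$ from above in~(ii). If $L\leq2$, then $\log(1/\eps^*)\leq r\leq2\kappa$. If $L>2$ and $\kappa\leq1$, then $T-R\geq T/2\geq mr(r-1)/2$, and (i) applies. If $L>2$ and $\kappa>1$, then $h=\lceil\kappa\rceil$ satisfies the hypothesis of~\eqref{eq:usable}, and $\log(1/\eps^*)\leq2\kappa\log(e(1+L))$.

Conversely, Theorem~\ref{thm:ids} gives $\log(1/\eps^*)\geq\log\lceil R/m\rceil\geq1$. It remains to show that $\log(1/\eps^*)=\Omega(\kappa\log(2L))$. If $R<4m$, this holds because $\kappa\log(2L)\leq4\log(2L)/L=O(1)$. If $R\geq4m$ and $L<8$, it follows from Proposition~\ref{prop:onescale}. If $R\geq4m$ and $L\geq8$, Theorem~\ref{thm:twoscale} gives $\log(1/\eps^*)\geq\kappa(K-1)/10$. The maximality of $K$ gives $2L<(K+1)^22^{K+1}\leq2^{3(K+1)}$, and so $\log(2L)\leq9(K-1)$. This proves~(ii).

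For (iii), let $h$ be the least positive integer that satisfies the hypothesis of~\eqref{eq:usable}. Since $b_h/h\to2$, we have $h=(\frac14+o(1))\kappa$. Then \eqref{eq:usable} gives $\log(1/\eps^*)\leq(\frac14+o(1))\,\kappa\,(\log L+O(1))$. In Theorem~\ref{thm:twoscale}, we have $K=(1+o(1))\log L$ and $R/m=\kappa L\to\infty$. Hence $E=(\frac14+o(1))\,\kappa\log L$.
\end{proof}

\subsection{Decision time}

\begin{thm}\label{thm:time}
Let $n\geq3$, $0<\alpha\leq1$, and $0<\eps<1$.
\begin{enumerate}[(i)]
\item If $\eps\geq\alpha$, then $\displaystyle D(\alpha,\eps)=\left\lfloor\frac{(n-2)(\lceil1/\eps\rceil-1)}{\alpha}\right\rfloor+1$.
\item If $\eps\leq\min\{\alpha,1/2\}$, then $\displaystyle D(\alpha,\eps)=\Theta\left(\frac{n\log(1/\eps)}{\alpha^2\log(2/\alpha)}\right)$.
\item If $\alpha\to0$ and $\log(1/\eps)/\log(1/\alpha)\to\infty$, then $\displaystyle D(\alpha,\eps)=\big(4+o(1)\big)\frac{(n-2)\log(1/\eps)}{\alpha^2\log(1/\alpha)}$.
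\end{enumerate}
\end{thm}

\begin{proof}
Given $T$, let $R=\lceil\alpha T\rceil$, so that $r+1=\lceil\alpha T/m\rceil$.

For (i), let $N=\lceil1/\eps\rceil$. If $\alpha T>m(N-1)$, then Theorem~\ref{thm:ids} gives precision $1/N\leq\eps$. Otherwise $r+1\leq N-1<1/\eps\leq1/\alpha$. Then $T\geq mr/\alpha\geq mr(r+1)$ and $R\leq m(r+1)$. For $r\geq1$ it follows that $T-R\geq m(r+1)(r-1)\geq mr(r-1)/2$, and for $r=0$ the inequality $T-R\geq mr(r-1)/2$ is trivial. By Theorem~\ref{thm:main}(i), we have $\eps^*(R,T)=1/(r+1)>\eps$.

For (ii), let $z=\alpha^2T/m$ and $\lambda=\log(1/\eps)/\log(2/\alpha)$. The hypothesis gives $\lambda\geq1/2$. Suppose that
\begin{equation}\label{eq:range}
\alpha T>m\qquad\text{and}\qquad z\geq1/2\,.
\end{equation}
Then $\alpha T\leq R\leq2\alpha T$, so $\kappa=\Theta(z)$ and $\log(2L)=\Theta(\log(2/\alpha))$. Moreover $\log\lceil R/m\rceil\leq\log(3z/\alpha)=O(z\log(2/\alpha))$. Theorem~\ref{thm:main}(ii) thus reads
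\begin{equation}\label{eq:z}
\log\big(1/\eps^*(R,T)\big)=\Theta\big(z\log(2/\alpha)\big)\,.
\end{equation}
For a large absolute constant $C$, the choice $T=\lceil C\lambda m/\alpha^2\rceil$ satisfies \eqref{eq:range} and gives $\eps^*(R,T)<\eps$. This proves the upper bound.

For the lower bound, we check that $T=D(\alpha,\eps)$ satisfies~\eqref{eq:range}. We have $\alpha T>m$, because $\eps^*(R,T)=1$ for $R\leq m$. If $\alpha>1/2$, this gives $z>1/2$. If $\alpha\leq1/2$, then by~(i) we have $T\geq D(\alpha,\alpha)\geq m(1/\alpha-1)/\alpha\geq m/(2\alpha^2)$. So \eqref{eq:z} applies, and $\eps^*(R,T)\leq\eps$ yields $z=\Omega(\lambda)$.

For (iii), take $T=D(\alpha,\eps)$ and $T=D(\alpha,\eps)-1$. By~(ii), both choices have $z\to\infty$, and hence $R=(1+o(1))\alpha T$. For both, Theorem~\ref{thm:main}(iii) gives
$$\log\frac1{\eps^*(R,T)}=\Big(\frac14+o(1)\Big)\frac{\alpha^2D(\alpha,\eps)}{m}\log\frac1\alpha\,.$$
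The left-hand side is at least $\log(1/\eps)$ for the first choice and at most $\log(1/\eps)$ for the second, which proves the claim.
\end{proof}

\subsection{Rounding}

Let $Q\geq3$, and suppose that initial values and decisions have to be multiples of $1/Q$. When all rounds are rooted, the quantized amortized midpoint algorithm reaches $1/Q$-agreement in $O(n\log Q)$ rounds~\cite[Theorem~12]{CBFN}.

The proof of Theorem~\ref{thm:lower} only uses the initial values $0$ and~$1$, so it applies in this setting. Conversely, rounding decisions down to multiples of $1/Q$ preserves both validity and $1/Q$-agreement. By Theorems~\ref{thm:lower} and~\ref{thm:ids}, $1/Q$-agreement with quantized decisions is therefore achievable for all $T\geq R$ if and only if
$$R\geq(n-2)(Q-1)+1\,.$$

\end{document}
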